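# Dimension-Free Rényi Bounds on Information Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Rényi bounds on information combining concern the sum of two bits. We study the sum of two independent $n$-bit strings with side information and ask for bounds whose constants do not depend on $n$. The conditional Rényi entropy of the sum lies between the average of the two input entropies and an upper bound obtained by passing to a quotient by a subgroup. We prove that it always covers a fixed fraction of this gap. A small entropy gain therefore forces both sources to be close to one subgroup, which is a Rényi form of Marton's conjecture.

For the conditional entropies of Arimoto, Hayashi and Jizba–Arimitsu with classical side information, the statement holds at an order $\alpha\in(0,\infty]$ exactly when $1\le\alpha<\infty$. The best fraction lies between $1/(102\alpha)$ and $9/\alpha$. For Cachin's entropy it holds only at $\alpha=1$. For $1<\alpha<\infty$ we also prove it with finite-dimensional quantum side information, with a fraction of order $(\alpha-1)/\alpha^2$.

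The positive results build on the theorem of Gowers, Green, Manners and Tao and extend to finite abelian groups of bounded exponent. They give a dimension-free stability theorem for Young's convolution inequality, bounds for the variable node at orders below one, and multilevel Rényi polarization with quantum side information at orders above one.

## I. Introduction

Adding two independent random variables cannot lower their entropy, and much of the analysis of polar codes and belief propagation rests on knowing how large the increase is. For bits with classical side information, the answer is Mrs. Gerber's Lemma [2] together with the matching erasure bound [3]. Hirche [1] extended these bounds to four conditional Rényi entropies and found that the answer depends delicately on the order and on the definition. He named non-binary variables and quantum side information as the next steps.

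For a variable in $\mathbb F_2^n$, the entropy alone cannot force an increase. A variable that is uniform on a coset of a subgroup gains nothing from an independent copy. The natural question is whether this is the only obstruction, in a quantitative form that does not deteriorate with $n$. For the Shannon entropy this is Marton's conjecture, also called the polynomial Freiman–Ruzsa conjecture, which was proved in [8], [9].

In this work we answer the question at every order $\alpha\in(0,\infty]$ for all four entropies of [1]. For $1<\alpha<\infty$ we also answer it with quantum side information. The inequality in question is

$$H_\alpha(X_1+X_2|B_1B_2)\ \ge\ L+\frac{S-L}{C}. \tag{1}$$

Here $L$ is the average of the two input entropies and

$$S=\min_{K}\Big[\log|K|+H_\alpha(X_1/K\,|B_1)+H_\alpha(X_2/K\,|B_2)\Big]. \tag{2}$$

The minimum runs over subgroups, and $X/K$ is the coset containing $X$. Wherever we prove (1), its left side is also at most $S$. The entropy gain is thus determined up to the factor $C$. Table I collects the results.

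**Table I.** Validity of (1) on $\mathbb F_2^n$ with $C$ independent of $n$.

| Entropy | $0<\alpha<1$ | $\alpha=1$ | $1<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|---|
| $H^A,H^H,H^J$, classical | false | true [8] | true, best $C\in[\alpha/9,\,102\alpha]$ | false |
| $H^A,H^H,H^J$, quantum | false | not treated | true, $C=O(\alpha^2/(\alpha-1))$ | false |
| $H^C$ | false | true [8] | false | false |

We close with an application to the polarization of $H^J_\alpha$ over finite abelian groups with quantum side information.

## II. Background and previous results

Throughout, $G$ is a finite abelian group with $mG=0$ for an integer $m\ge2$, and $U_K$ is uniform on the subgroup $K$. A *source* is a $G$-valued variable $X$ together with side information. The side information is either a finite classical variable $Y$ or a finite-dimensional quantum system $B$. The two sources that are combined are always independent.

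For $G=\mathbb F_2$, bounds on the variable node and an exact formula at order two with quantum side information were obtained in [5]. The von Neumann case was studied in [4]. For prime cyclic groups there are Shannon bounds with alphabet-dependent constants [6] and unconditional Rényi bounds obtained by majorization [7].

The dimension-free results that we use are stated in terms of the Ruzsa distance

$$d[X;X']=H(X-X')-\tfrac12H(X)-\tfrac12H(X'),$$

evaluated on independent copies. It satisfies the triangle inequality [10]. Let $\kappa=\kappa(G)$ be the least constant such that every $X$ admits a subgroup $K$ with $d[X;U_K]\le\kappa\, d[X;X]$.

**Theorem 1** (Gowers, Green, Manners, Tao [8], [9]).

(a) *We have $\kappa(\mathbb F_2^n)\le 11/2$, and $\kappa(G)=O(m^3)$ in general.*

(b) *If $A\subseteq G$ is nonempty and $|A+A|\le M|A|$, then $A$ is covered by $(2M)^{O(m^3)}$ cosets of a subgroup of size at most $|A|$.*

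At order one, classical side information is easily added.

**Lemma 2** (Shannon case). *For $\alpha=1$ and classical side information, (1) holds with $C=4\kappa+3$.*

*Proof.* Let $X_i^{y}$ denote $X_i$ conditioned on $Y_i=y$. The gain $\Delta=H(X_1+X_2|Y_1Y_2)-L$ is the mean of $d[X_1^{y_1};-X_2^{y_2}]$. Choose $y$ such that the mean of $d[X_1^{y};-X_2^{y_2}]$ over $y_2$ is at most $\Delta$. Then $d[X_1^y;X_1^y]\le2\Delta$, so some $K$ has $d[X_1^y;U_K]\le2\kappa\Delta$.

By the triangle inequality, the means of $d[-X_2^{y_2};U_K]$ and $d[X_1^{y_1};U_K]$ are at most $(2\kappa+1)\Delta$ and $(2\kappa+2)\Delta$. Add them and use $d[\pm X;U_K]=H(X/K)+\frac12\log|K|-\frac12H(X)$. ∎

The entropic calculus behind these results is not available at other orders. Rényi entropies are not submodular, and for $\alpha>1$ the triangle inequality fails by an unbounded amount. If $K_1,K_2$ are complementary subgroups of equal size, the even mixture of $U_{K_1}$ and $U_{K_2}$ is at bounded distance from both, although the two are far apart.

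Two earlier results are close to ours in the unconditional case. For uniform distributions on sets at order two, a small gain means large additive energy, and the Balog–Szemerédi–Gowers theorem [12] leads to Theorem 1(b). For general functions, near-equality in Young's inequality was studied by Fournier [13] and by Charalambides and Christ [14], when the ratio of the two sides is close to one. Our bounds apply to every ratio and allow side information.

## III. Conditional Rényi entropies

Write $\alpha'=\alpha/(\alpha-1)$ and $H_y=H_\alpha(X|Y=y)$. The entropies of Arimoto, Hayashi, Jizba–Arimitsu and Cachin considered in [1] are

$$H^A_\alpha=-\alpha'\log\sum_yp(y)e^{-H_y/\alpha'},\qquad H^H_\alpha=\frac1{1-\alpha}\log\sum_yp(y)e^{(1-\alpha)H_y},$$

$$H^J_\alpha=H_\alpha(XY)-H_\alpha(Y),\qquad H^C_\alpha=\sum_yp(y)H_y .$$

The orders $1$ and $\infty$ are defined as limits.

A quantum source is a family $\rho=(\rho_x)_{x\in G}$ of positive operators whose sum $\rho_B$ has trace one. For any family $R$ of positive operators, put $\|R\|_\alpha=(\sum_x\operatorname{tr}R_x^\alpha)^{1/\alpha}$. For a function $f$, let $f_*R$ be the family obtained by summing over the fibres of $f$. We write $R/K$ when $f$ is a quotient map. The sum of two sources is described by

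$$(R*R')_z=\sum_xR_x\otimes R'_{z-x}.$$

For $\alpha>1$, the first three entropies extend to

$$\begin{aligned}
H^A_\alpha(X|B)&=-\alpha'\log\inf_\sigma\big\|\sigma^{-1/(2\alpha')}\rho\,\sigma^{-1/(2\alpha')}\big\|_\alpha,\\
H^H_\alpha(X|B)&=-\alpha'\log\big\|\rho_B^{-1/(2\alpha')}\rho\,\rho_B^{-1/(2\alpha')}\big\|_\alpha,\\
H^J_\alpha(X|B)&=-\alpha'\log\big(\|\rho\|_\alpha/\|\rho_B\|_\alpha\big).
\end{aligned}$$

The infimum is over positive definite states, and inverses are taken on supports. The first two are the sandwiched entropies $\widetilde H^\uparrow_\alpha$ and $\widetilde H^\downarrow_\alpha$.

We use the following standard facts [15]. All three entropies are additive on independent sources. The entropy $H^A_\alpha$ does not decrease under channels acting on $B$, and for $\alpha>1$ it is at most the von Neumann entropy $H(X|B)$.

If the fibres of $f$ have at most $s$ elements, then $\|R\|_\alpha\le\|f_*R\|_\alpha\le s^{1/\alpha'}\|R\|_\alpha$. The first inequality is the superadditivity of $\operatorname{tr}(\cdot)^\alpha$ on positive operators. The second follows from the triangle and Hölder inequalities. Hence, for $*\in\{A,H,J\}$ and $\alpha>1$,

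$$H^*_\alpha(f(X)|B)\le H^*_\alpha(X|B)\le H^*_\alpha(f(X)|B)+\log s. \tag{3}$$

**Remark 3.** For our purposes $H^H_\alpha$ and $H^J_\alpha$ are interchangeable; compare the tilting in [1], [5]. Indeed, $H^H_\alpha$ of $\rho$ equals $H^J_\alpha$ of the normalized family $\rho_B^{-1/(2\alpha')}\rho\,\rho_B^{-1/(2\alpha')}$. This substitution is a bijection on sources. It preserves classical side information and commutes with tensor products and with functions of $X$.

For a classical source with law $P$ and $\alpha>1$, we will also need the formula

$$H^*_\alpha(X|Y)=\min_Q\big[H(X|Y)_Q+\pi(Q)\big],\qquad \pi(Q)=\alpha'D(Q\|P)-\chi\, D(Q_Y\|P_Y)\ge0. \tag{4}$$

Here $\chi=0$ for $*=A$ and $\chi=1$ for $*=H$. To obtain it, apply the known formula $H_\alpha(P)=\min_Q[H(Q)+\alpha'D(Q\|P)]$ (see [16]) to each $H_y$. Then use

$$-b\log\sum_yp(y)e^{-H_y/b}=\min_{q}\Big[\sum_y q(y)H_y+bD(q\|p)\Big]$$

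with $b=\alpha'-\chi$.

## IV. Dimension-free Rényi bounds on information combining

### A. The subgroup bound

Fix $1<\alpha<\infty$ and write

$$H_\oplus=H^*_\alpha(X_1+X_2|B_1B_2),\qquad H_i=H^*_{\alpha_i}(X_i|B_i),\qquad L=\lambda_1H_1+\lambda_2H_2,\qquad \Delta=H_\oplus-L.$$

We treat two settings together.

- **Equal orders:** $*\in\{A,H,J\}$, $\alpha_1=\alpha_2=\alpha$ and $\lambda_1=\lambda_2=\frac12$. This is the setting of the introduction.
- **Young orders:** $*=A$, the weights $\lambda_i>0$ sum to one, and $\alpha_i'=\alpha'/\lambda_i$. Thus $1/\alpha_1+1/\alpha_2=1+1/\alpha$.

In both settings

$$\lambda_i\alpha_i'\le\alpha'. \tag{5}$$

Put $\lambda=\min(\lambda_1,\lambda_2)$ and define $S$ by (2) with $H^*_\alpha$. Inequality (1) then reads $S-L\le C\Delta$. The bound in the other direction is elementary.

**Lemma 4** (Subgroup bound). *For $*\in\{A,H,J\}$ and $1<\alpha<\infty$, with classical or quantum side information, $H_\oplus\le S$.*

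*Proof.* By (3), $H_\oplus\le\log|K|+H^*_\alpha((X_1+X_2)/K\,|B_1B_2)$. The coset of the sum is a function of the two cosets. Apply (3) again, followed by additivity. ∎

### B. Bounds for $H^A_\alpha$, $H^H_\alpha$ and $H^J_\alpha$ with classical side information

**Theorem 5.** *Let $1<\alpha<\infty$ and let the side information be classical. Then $S-L\le C\Delta$, where*

$$C=(16\kappa+14)\,\alpha\quad\text{for equal orders},\qquad C=(32\kappa+26)\max(\alpha,1/\lambda)\quad\text{for Young orders}.$$

*On $\mathbb F_2^n$ these constants are at most $102\alpha$ and $202\max(\alpha,1/\lambda)$.*

*Proof.* By Remark 3 we may take $*\in\{A,H\}$. Formula (4) turns the problem into one about Shannon entropies of dependent sources. We then remove the dependence at a cost proportional to their mutual information. This keeps the constant bounded as $\alpha\to1$, even though the penalty weight $\alpha'$ diverges.

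*Step 1: decomposing the gain.* Take a minimizer in (4) for the sum. Extend it to a law $Q$ of $V_1=(X_1,Y_1)$ and $V_2=(X_2,Y_2)$, using the original conditional law of $(X_1,X_2)$ given $(X_1+X_2,Y_1,Y_2)$. This changes neither divergence in (4).

Let $Q_i$ be the marginals, and let $\pi_i$ be the penalty (4) of order $\alpha$ for source $i$. Under $Q$, put

$$h_i=H(X_i|Y_i),\quad h_\oplus=H(X_1+X_2|Y_1Y_2),\quad I=I(V_1;V_2),\quad I_Y=I(Y_1;Y_2).$$

Since the original law is a product,

$$H_\oplus=h_\oplus+\pi_1(Q_1)+\pi_2(Q_2)+\alpha'I-\chi I_Y.$$

Define

$$s_i=h_\oplus-h_i+I-I_Y,\qquad e_i=\lambda_ih_i+\pi_i(Q_i)-\lambda_iH_i.$$

We have $h_\oplus\ge H(X_1|Y_1V_2)=h_1-I(X_1;V_2|Y_1)\ge h_1-I+I_Y$. So $s_1\ge0$, and likewise $s_2\ge0$. Formula (4) at order $\alpha_i$ gives $H_i\le h_i+(\alpha_i'/\alpha')\pi_i(Q_i)$, so $e_i\ge0$ by (5). Since $\chi\le1$ and $\alpha'-1=1/(\alpha-1)$,

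$$\Delta\ \ge\ \lambda(s_1+s_2)+e_1+e_2+\frac{I}{\alpha-1}. \tag{6}$$

*Step 2: restoring independence.* This step is the entropic Balog–Szemerédi–Gowers argument of Tao [10], with the side information carried along. Form a Markov chain $V_1'-V_2-V_1-V_2'$ in which $(V_1',V_2)$, $(V_1,V_2)$ and $(V_1,V_2')$ all have law $Q$. Let $T=(V_1,V_2)$. Given $T=t$, the sources $V_1'$ and $V_2'$ are independent; call their laws $Q_{1,t}$ and $Q_{2,t}$. Moreover, $I(V_i';T)=I$.

Let $\mathbf X$ and $\mathbf Y$ collect the four group variables and the four side-information variables. The chain has entropy $2H(V_1)+2H(V_2)-3I$. By subadditivity of $H(\mathbf Y)$,

$$H(\mathbf X|\mathbf Y)\ge2h_1+2h_2-3I.$$

The tuples $(X_1'+X_2,\ X_1+X_2,\ X_1+X_2')$ and $(X_1',X_2')$ each determine $X_1'+X_2'$, and together they determine $\mathbf X$. Their entropies given $\mathbf Y$ are at most $3h_\oplus$ and $h_1+h_2$. Submodularity therefore gives

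$$H(X_1'+X_2'|Y_1'Y_2'T)\le H(X_1'+X_2'|\mathbf Y)\le3h_\oplus-h_1-h_2+3I.$$

Let $h_{i,t}=H(X_i'|Y_i',T=t)$. Its mean lies in $[h_i-I,h_i]$. Hence the Shannon gain

$$\Delta_t=H(X_1'+X_2'|Y_1'Y_2',T=t)-\tfrac12(h_{1,t}+h_{2,t})$$

satisfies

$$\mathbb E\Delta_t\le3h_\oplus-\tfrac32(h_1+h_2)+4I\le\tfrac32(s_1+s_2)+4I. \tag{7}$$

*Step 3: returning to order $\alpha$.* Let $S_t$ be the quantity (2) at order one for the laws $Q_{1,t},Q_{2,t}$. It is at least each $h_{i,t}$. With $M=2(1-\lambda)(4\kappa+3)$, Lemma 2 gives

$$S_t-\sum_i\lambda_ih_{i,t}\le(1-\lambda)\sum_i(S_t-h_{i,t})\le M\Delta_t.$$

Take the subgroup $K$ that attains $S_t$, and use the image of $Q_{i,t}$ as a trial law in (4) for $X_i/K$. Passing to the quotient does not increase the penalty. So $S\le S_t+\sum_i\pi_i(Q_{i,t})$, and

$$S-L\le M\Delta_t+\sum_i\big[\lambda_ih_{i,t}+\pi_i(Q_{i,t})-\lambda_iH_i\big].$$

Now average over $t$. We have $\mathbb E\pi_i(Q_{i,t})=\pi_i(Q_i)+\alpha'I-\chi I(Y_i';T)$, so (7) yields

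$$S-L\le\tfrac32M(s_1+s_2)+e_1+e_2+(4M+2\alpha')I.$$

Comparison with (6) proves the claim with $C=\max\{3M/(2\lambda),\ 4M(\alpha-1)+2\alpha\}$. This is at most the stated constants. ∎

**Remark 6.** Without side information, Theorem 5 is a stability theorem for Young's inequality. Let $f,g\ge0$ on $\mathbb F_2^n$, and let $1<p,q,r<\infty$ satisfy $1/p+1/q=1+1/r$. If $\|f*g\|_r\ge e^{-\delta}\|f\|_p\|g\|_q$, then some subgroup $K$ satisfies

$$\|f*1_K\|_r\,\|g*1_K\|_r\ \ge\ e^{-C\delta}\,\|f\|_p\|g\|_q\,\|1_K\|_p\|1_K\|_q,$$

with $C=202\max(r,\,p'/r',\,q'/r')$.

### C. Bounds for $H^A_\alpha$, $H^H_\alpha$ and $H^J_\alpha$ with quantum side information

The Markov chain in Step 2 conditions on the value of the side information, which is not possible for a quantum system. We pass instead to order two, where combining is exactly solvable. This was observed for bits in [1], and for bits with quantum side information in [5]. We need two lemmas, both proved in the appendix.

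**Lemma 7.** *Let $\Gamma$ be a finite abelian group with $m\Gamma=0$. Let $a_1,a_2:\Gamma\to[0,1]$ be positive definite functions with $a_i(0)=1$. Suppose that $\sum a_i\le\Lambda$ for both $i$, and that $\sum a_1a_2\ge\varepsilon\Lambda$ with $\varepsilon>0$. Then some subgroup $K$ satisfies*

$$|K|\le\Lambda/\eta,\qquad\sum_{g\in K}a_i(g)\ge\eta\Lambda\quad(i=1,2),$$

*where $\eta=(\varepsilon/2)^{cm^3}$ and $c$ is an absolute constant.*

**Lemma 8.** *For every subgroup $K\le G^N$ there are subgroups $K_1,\dots,K_N\le G$ with $|K|=\prod_j|K_j|$ such that*

$$H^*_\alpha(X^N/K\,|B^N)\ge\sum_jH^*_\alpha(X/K_j\,|B)$$

*for $N$ independent copies of any quantum source, every $1<\alpha<\infty$ and $*\in\{A,J\}$.*

**Theorem 9.** *There is an absolute constant $C_0$ with the following property. For $1<\alpha<\infty$ and finite-dimensional quantum side information, with equal orders or Young orders, we have $\Delta\ge0$ and*

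$$S-L\le\frac{C_0\,m^3}{\lambda}\,\frac{\alpha^2}{\alpha-1}\,\Delta .$$

*Proof.* By Remark 3 we may take $*\in\{A,J\}$. For $\beta>1$ define

$$\mathcal N^J_\beta(R)=\|R\|_\beta,\qquad\mathcal N^A_\beta(R)=\inf_\sigma\big\|\sigma^{-1/(2\beta')}R\,\sigma^{-1/(2\beta')}\big\|_\beta.$$

Denote the sources by $\rho_1,\rho_2$. In case $J$, rescale them so that $\|\sum_x\rho_{i,x}\|_\alpha=1$. Every entropy of order $\beta$ that occurs below is then $-\beta'\log\mathcal N_\beta$ of the corresponding family.

Both functionals are homogeneous and monotone. They also satisfy $\mathcal N_\beta(\Pi R\Pi)\le\mathcal N_\beta(R)$ for a projection $\Pi$ on $B$; in case $A$ this follows from data processing under pinching. Monotonicity and upper semicontinuity give $\mathcal N_\beta(R+\delta\mathbb 1)\to\mathcal N_\beta(R)$ as $\delta\downarrow0$. We may therefore assume that all $\rho_{i,x}$ are positive definite.

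We will use the following lower bounds. Suppose that $R$ has total trace $s$, that all its nonzero eigenvalues are at least $\vartheta$, and that $\sum_xR_x\le\Lambda\mathbb 1$. Then

$$\mathcal N^J_\beta(R)\ge s^{1/\beta}\vartheta^{1/\beta'},\qquad\mathcal N^A_\beta(R)\ge s\,(\vartheta/\Lambda)^{1/\beta'}. \tag{8}$$

The first is immediate. For the second, the state $R/s$ has $H(XB)\le\log(s/\vartheta)$ and $H(B)\ge\log(s/\Lambda)$, and $H^A_\beta(X|B)\le H(X|B)$.

We now work with $N$ copies of each source. The symbol $\lesssim$ hides factors polynomial in $N$. These factors, and the terms $O(\log N)$, may depend on the sources and on the parameters.

*Step 1: flat pieces.* We pinch with respect to the Schur–Weyl decomposition, as in [17]. Under permutations of the copies,

$$B^{\otimes N}=\bigoplus_\mu\mathcal V_\mu\otimes\mathcal S_\mu,$$

where the $\mathcal S_\mu$ are inequivalent irreducible representations. The number of blocks and the dimensions of the $\mathcal V_\mu$ are at most polynomial in $N$. Let $\Pi_\mu$ be the block projections.

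For $x\in G^N$, let $P^{\mu,j}_x$ be the spectral projection of $\Pi_\mu(\rho^{\otimes N})_x\Pi_\mu$ for the interval $[2^j,2^{j+1})$. By positive definiteness, only $O(N)$ values of $j$ occur. The definition and the pinching inequality give

$$2^jP^{\mu,j}\le\Pi_\mu\rho^{\otimes N}\Pi_\mu,\qquad\rho^{\otimes N}\lesssim\sum_{\mu,j}2^jP^{\mu,j}. \tag{9}$$

For a nonzero piece $P=P^{\mu,j}$, put

$$\theta=2^j,\qquad r=\sum_x\operatorname{tr}P_x,\qquad\Lambda=\Big\|\sum_xP_x\Big\|_\infty,\qquad D=\operatorname{tr}\Pi_\mu.$$

The operator $\sum_xP_x$ commutes with all permutations, so it is an operator on $\mathcal V_\mu$ tensored with the identity. Its top eigenvalue thus has multiplicity at least $\dim\mathcal S_\mu$. Hence

$$\Lambda D\lesssim r\le\Lambda D,\qquad\Lambda D^{1/\alpha}\lesssim\Big\|\sum_xP_x\Big\|_\alpha. \tag{10}$$

Define the weight of the piece as $w=\theta r$ in case $A$, and as $w=\theta r^{1/\alpha}\Lambda^{1/\alpha'}$ in case $J$. By (9), (10) and the normalizations, $w\lesssim1$ in both cases.

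For a piece of source $i$ we add the index $i$ to all these symbols, and put $u_i=-\alpha'\log w_i$ and $\ell_i=\log\Lambda_i$. By (8) and (9),

$$e^{-NH_i/\alpha_i'}\ge\mathcal N_{\alpha_i}(\theta_iP_i)\ge w_i\Lambda_i^{-1/\alpha_i'}.$$

Thus $NH_i\le\ell_i+(\alpha_i'/\alpha')u_i$. Using (5) and $u_i\ge-O(\log N)$, we obtain

$$e_i:=\lambda_i\ell_i+u_i-\lambda_iNH_i\ge-O(\log N). \tag{11}$$

*Step 2: one pair of pieces accounts for the sum.* For a pair of pieces, let $T=P_1*P_2$. Let $t$ be a random eigenvalue of the family $T$, drawn with probability $t/(r_1r_2)$. Put $\tau=(\mathbb E\,t^{\alpha-1})^{1/(\alpha-1)}$, so that

$$\|T\|_\alpha=(r_1r_2)^{1/\alpha}\tau^{1/\alpha'}.$$

Since $T_z\le(\sum_xP_{1,x})\otimes\mathbb 1$, and symmetrically, both $t$ and $\tau$ are at most $\min(\Lambda_1,\Lambda_2)$.

We claim that some pair of pieces satisfies

$$e^{-NH_\oplus/\alpha'}\lesssim w_1w_2\Big(\frac{\tau}{\Lambda_1\Lambda_2}\Big)^{1/\alpha'}. \tag{12}$$

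In case $J$, the right side equals $\theta_1\theta_2\|T\|_\alpha$, and the claim follows from (9) and the triangle inequality.

In case $A$, use additivity and choose $\sigma=\omega_1\otimes\omega_2$, where $\omega_i$ is the uniform mixture of the states $\Pi_\mu/\operatorname{tr}\Pi_\mu$. By (9) and the triangle inequality, the left side is $\lesssim(D_1D_2)^{1/\alpha'}\theta_1\theta_2\|T\|_\alpha$ for some pair. Now (10) gives (12).

Fix such a pair. Taking logarithms in (12) and subtracting $NL$ gives

$$N\Delta+O(\log N)\ge e_1+e_2+\lambda_2(\ell_1-\log\tau)+\lambda_1(\ell_2-\log\tau).$$

Together with (11), this shows $\Delta\ge0$. From now on let $\Lambda=\max(\Lambda_1,\Lambda_2)$. For some nonnegative $k=N\Delta+O(\log N)$, we also have

$$e_1+e_2\le k,\qquad\log(\Lambda/\tau)\le k/\lambda. \tag{13}$$

*Step 3: the identity at order two.* If $\alpha\le2$, then $\mathbb E\,t\ge\tau$ by Jensen's inequality. If $\alpha>2$, then $\mathbb E(t/\Lambda)\ge(\tau/\Lambda)^{\alpha-1}$, because $t\le\Lambda$. In both cases $\mathbb E\,t\ge\varepsilon\Lambda$ with $\varepsilon=e^{-\alpha k/\lambda}$.

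Define scalar functions on $G^N$ by

$$a_i(g)=\frac1{r_i}\sum_x\operatorname{tr}(P_{i,x}P_{i,x+g}).$$

They are even and positive definite, and $0\le a_i\le a_i(0)=1$. Moreover $\sum_ga_i(g)=\operatorname{tr}[(\sum_xP_{i,x})^2]/r_i\le\Lambda$. Expanding the square gives

$$\mathbb E\,t=\frac1{r_1r_2}\sum_z\operatorname{tr}T_z^2=\sum_ga_1(g)a_2(g).$$

The quantum systems no longer appear. Lemma 7 provides a subgroup $K\le G^N$ with

$$\log(2/\eta)=O\big(m^3(1+\alpha k/\lambda)\big). \tag{14}$$

*Step 4: the quotient has small entropy.* Draw an eigenvalue $\bar t$ of $P_i/K$ with probability $\bar t/r_i$. Then $\bar t\le\Lambda$ and $\mathbb E\,\bar t=\sum_{g\in K}a_i(g)\ge\eta\Lambda$. The part of $P_i/K$ with eigenvalues at least $\eta\Lambda/2$ therefore has trace at least $\eta r_i/2$. Its sum over the cosets is at most $\Lambda_i\mathbb 1$.

Applying (8) to this part and using (9), we obtain in both cases

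$$\mathcal N_\alpha(\rho_i^{\otimes N}/K)\ge w_i(\eta/2)^2 .$$

That is, $H^*_\alpha(X_i^N/K\,|B_i^N)\le u_i+2\alpha'\log(2/\eta)$. Lemma 8 and $|K|\le\Lambda/\eta$ now give

$$\begin{aligned}
N(S-L)&\le\log|K|+\sum_iH^*_\alpha(X_i^N/K\,|B_i^N)-NL\\
&\le e_1+e_2+\Big(\log\Lambda-\sum_i\lambda_i\ell_i\Big)+(4\alpha'+1)\log(2/\eta).
\end{aligned}$$

The middle term is at most $\log(\Lambda/\tau)$. By (13) and (14), the right side is at most $C_0m^3\alpha\alpha'(k+1)/\lambda$ with $C_0$ absolute. Divide by $N$ and let $N\to\infty$. ∎

### D. Counterexamples at the remaining orders

In this subsection and the next, logarithms are binary, the orders are equal, and the two sources are identically distributed. The first examples use no side information, so they apply to every definition of conditional entropy.

**Theorem 10.** *Consider (1) on the groups $\mathbb F_2^n$, with $C$ independent of $n$.*

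(a) *For $0<\alpha<1$ there are variables with $\Delta=O_\alpha(1)$ and $S-L\ge n/8-O_\alpha(1)$ for arbitrarily large $n$. Hence no constant $C$ exists.*

(b) *For $1<\alpha<\infty$ every valid constant satisfies $C\ge\alpha/9$. For $\alpha=\infty$ no constant exists.*

*Proof.* Let $n$ be a large multiple of $8$. Include each point in a set $A$ independently with probability $2^{-n/8}$. By the Chernoff bound, a given affine subspace of dimension $n/4$ contains between $2^{n/8-1}$ and $2^{n/8+1}$ points of $A$, except with probability at most $2\exp(-2^{n/8}/8)$. There are at most $2^{n^2+n}$ such subspaces, so we can fix an $A$ for which this holds for all of them.

Then $\log|A|=7n/8+O(1)$. Let $U_A$ be uniform on $A$. If $\dim K\ge n/4$, every point has probability between $2^{-n-2}$ and $2^{-n+2}$ under $U_A+U_K$.

For any $X$, the bracket in (2) equals $S_K=2H_\alpha(X+U_K)-\dim K$. The entropy $H_\alpha(X+U_K)$ is at least $H_\alpha(X)$ and at least $\dim K$. Therefore

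$$S_K-L\ge\begin{cases}H_\alpha(X)-n/4,&\dim K<n/4,\\ H_\alpha(X+U_K)-H_\alpha(X),&\dim K\ge n/4.\end{cases} \tag{15}$$

(a) Define $\epsilon$ by $\epsilon^\alpha=2^{-(1-\alpha)n/8}$. Let $X$ equal $U_A$ with probability $\epsilon$, and $0$ otherwise. By subadditivity of $x^\alpha$, the sum $\sum_xp(x)^\alpha$ lies between $\epsilon^\alpha|A|^{1-\alpha}$ and $1+\epsilon^\alpha|A|^{1-\alpha}$. So $H_\alpha(X)=3n/4+O_\alpha(1)$. Similarly,

$$\sum_x(p*p)(x)^\alpha\le1+(2\epsilon)^\alpha|A|^{1-\alpha}+\epsilon^{2\alpha}2^{(1-\alpha)n}=O\big(2^{3(1-\alpha)n/4}\big),$$

so $\Delta=O_\alpha(1)$. If $\dim K\ge n/4$, every point has probability at least $\epsilon2^{-n-2}$ under $X+U_K$. This gives $H_\alpha(X+U_K)\ge7n/8-O_\alpha(1)$, and (15) finishes the proof of (a).

(b) Take $X=U_A$. By (15), $S-L\ge n/8-O(1)$. The sum $X_1+X_2$ vanishes with probability $1/|A|$, so $H_\oplus\le\alpha'\log|A|$ and $\Delta\le n/(\alpha-1)$. At $\alpha=\infty$ the same argument gives $\Delta=0$.

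For finite $\alpha$ we obtain $C\ge(\alpha-1)/8$. Lemma 4 also forces $C\ge1$, and the two bounds together give $C\ge\alpha/9$. ∎

The dependence on $\alpha$ for equal orders in Theorem 5 is thus optimal up to an absolute factor. So is that in Theorem 9 for $\alpha\ge2$.

Part (a) contrasts with the behavior at both ends of the interval $(0,1)$. At $\alpha=1$ the bound is Lemma 2. At $\alpha=0$, for identical sources without side information, it holds up to an additive constant by Theorem 1(b).

### E. Bounds for $H^C_\alpha$

Cachin's entropy averages over all values of the side information, and different pairs of values can use different subgroups. This rules out a dimension-free bound above order one as well.

**Theorem 11.** *For $H^C_\alpha$ with $\alpha\in(0,\infty]$, inequality (1) holds on $\mathbb F_2^n$ with a constant independent of $n$ if and only if $\alpha=1$.*

*Proof.* By Lemma 2 and Theorem 10, only $1<\alpha<\infty$ remains. Let $G=K_1\oplus K_2\oplus K_3$ with $\dim K_j=s$. Let $Y$ be uniform on $\{1,2,3\}$. Given $Y=y$, let $X$ be the even mixture of the two variables $U_{K_j}$ with $j\ne y$. Then $s\le L\le s+1$.

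Any two conditional laws share a subgroup $K_j$, so their convolution dominates one quarter of the law of $U_{K_j}$. Hence $H_\oplus\le s+2\alpha'$ and $\Delta\le2\alpha'$.

For a subgroup $K$, put $q_j=s-\dim(K\cap K_j)$, and relabel so that $q_1\le q_2\le q_3$. Then $\dim K\ge2s-q_1-q_2$. Also $H_\alpha(X/K\,|Y=y)\ge\min_{j\ne y}q_j$. The bracket in (2) is therefore at least

$$2s-q_1-q_2+\tfrac23(2q_1+q_2)\ge\tfrac53s.$$

Thus $S-L\ge2s/3-1$, which is unbounded. ∎

### F. Bounds for the variable node

Orders below one are out of reach for the sum, but they are the natural range for the variable node. For $0<\gamma<1$, let

$$\bar H_\gamma(X|B)=\frac{\gamma}{1-\gamma}\log\operatorname{tr}\Big[\Big(\sum_x\rho_x^\gamma\Big)^{1/\gamma}\Big].$$

This is the Petz extension of $H^A_\gamma$, the entropy behind Gallager's function $E_0$.

**Corollary 12.** *Let $0<\gamma<1$, and put*

$$\bar L=\frac12\sum_i\bar H_\gamma(X_i|B_i),\qquad\bar S=\max_K\Big[\sum_i\bar H_\gamma(X_i\,|X_i/K,B_i)-\log|K|\Big].$$

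*Then*

$$\bar S\le\bar H_\gamma(X_2|X_1+X_2,B_1B_2)\le\bar L-\frac{\bar L-\bar S}{C}.$$

*Here $C$ is the equal-order constant at $\alpha=1/\gamma$, taken from Theorem 5 for classical side information and from Theorem 9 for quantum side information.*

*Proof.* We use the chain rule of [5] in the following form. Put $R_x=\rho_x^\gamma$, so that $\|R\|_\alpha=1$. For every function $f$,

$$\bar H_\gamma(X|f(X),B)_\rho=\alpha'\log\|f_*R\|_\alpha=H^J_\alpha(X|B)_R-H^J_\alpha(f(X)|B)_R.$$

Apply this with $f$ constant, with $f$ a quotient map, and with $f$ the sum on the product source. For the normalized families $R_1,R_2$ we get $L=\bar L$ and $S=2\bar L-\bar S$, and the variable-node entropy equals $2\bar L-H_\oplus$. The claim follows from Lemma 4 and Theorems 5 and 9. ∎

## V. Polarization under $H^J_\alpha$

Polarization of $H^J_\alpha$ for bits with classical side information was proved in [20]. It was rederived from information combining in [1], following the method of Alsan and Telatar [19]. For the von Neumann entropy, sources over abelian groups polarize to subgroups [21]. Theorem 9 gives the corresponding statement at every finite order above one.

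For a source $W=(X|B)$, take two independent copies and let

$$W^-=(X_1+X_2\,|B_1B_2),\qquad W^+=(X_2\,|X_1+X_2,B_1B_2).$$

Let $W_t$ be obtained from $W$ by $t$ independent uniform choices of sign. Put

$$\Phi(W)=\min_K\big[\log|K|+2H^J_\alpha(X/K\,|B)-H^J_\alpha(X|B)\big].$$

By (3), the bracket is the sum of the two nonnegative terms $H^J_\alpha(X/K\,|B)$ and $\log|K|+H^J_\alpha(X/K\,|B)-H^J_\alpha(X|B)$. For the minimizing subgroup, $\Phi(W)$ therefore bounds both $H^J_\alpha(X/K\,|B)$ and $\big|H^J_\alpha(X|B)-\log|K|\big|$.

**Theorem 13.** *Let $1<\alpha<\infty$, and let $C$ be the equal-order constant of Theorem 9. For every source on $G$ with finite-dimensional quantum side information,*

$$\sum_{t\ge0}\mathbb E\,\Phi(W_t)^2\le\tfrac14C^2(\log|G|)^2.$$

*Almost surely, $\Phi(W_t)\to0$ and $H^J_\alpha(W_t)$ converges to the logarithm of the order of a subgroup. If $|G|$ is prime, the limit is $\log|G|$ with probability $H^J_\alpha(W)/\log|G|$, and $0$ otherwise.*

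*Proof.* The chain rule and additivity give $H^J_\alpha(W^\mp)=H^J_\alpha(W)\pm\Delta(W)$, where $\Delta(W)$ is the gain for two copies of $W$. So $H^J_\alpha(W_t)$ is a martingale, and by (3) it takes values in $[0,\log|G|]$. Its increments are orthogonal, whence

$$\sum_t\mathbb E\,\Delta(W_t)^2\le\tfrac14(\log|G|)^2.$$

Theorem 9 gives $\Phi\le C\Delta$, which proves the bound and hence $\Phi(W_t)\to0$ almost surely. The remaining claims follow from the convergence of bounded martingales. ∎

## VI. Conclusions

We have determined which conditional Rényi entropies of [1], and which orders $\alpha\in(0,\infty]$, admit the dimension-free bound (1) with classical side information. In every such case the entropy gain equals the distance to a common subgroup up to a constant factor, and we found the order of the best factor. For $1<\alpha<\infty$ the result extends to quantum side information. The exact solvability of order two, a special case in the binary theory, is what makes that extension possible.

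The constant in Theorem 9 diverges as $\alpha\downarrow1$, while the one in Theorem 5 does not. Theorem 9 therefore makes no statement about the von Neumann entropy, and we do not know whether a constant $O(\alpha)$ suffices with quantum side information. Our bounds also do not address the exact binary conjectures of [4], [5]. Finally, it would be interesting to know what replaces (1) for $0<\alpha<1$, where the example in Theorem 10 shows that a rare component can dominate the entropy without being close to a subgroup.

## Appendix

### A. Proof of Lemma 7

We use the Balog–Szemerédi–Gowers theorem in the following form [12]. Let $0<\zeta\le1/2$. Suppose that a nonempty set $A$ contains at least $\zeta|A|^3$ quadruples with $x+y=x'+y'$. Then some $A'\subseteq A$ has $|A'|\ge\zeta^{O(1)}|A|$ and $|A'+A'|\le\zeta^{-O(1)}|A'|$.

The product $b=a_1a_2$ is positive definite, with $b(0)=1$ and $\varepsilon\Lambda\le\sum b\le\Lambda$. In particular $\varepsilon\le1$. Since $b=(b^2)^{1/3}a_1^{1/3}a_2^{1/3}$, Hölder's inequality gives $\sum b^2\ge\varepsilon^3\Lambda$.

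The Fourier transform $\hat b$ is nonnegative. Averaging over the characters, $\mathbb E\,\hat b=1$ and $\mathbb E\,\hat b^2=\sum b^2$. By the Cauchy–Schwarz inequality,

$$\sum_{x,y}b(x)b(y)b(x+y)=\mathbb E\,\hat b^3\ge\big(\mathbb E\,\hat b^2\big)^2\ge\varepsilon^6\Lambda^2.$$

Put $\delta=\varepsilon^6/6$ and $A=\{b\ge\delta\}$, so that $|A|\le\Lambda/\delta$. The terms in which one of $x$, $y$, $x+y$ lies outside $A$ contribute at most $3\delta\Lambda^2$. Since $b\le1$, at least $3\delta\Lambda^2$ pairs $(x,y)\in A^2$ have $x+y\in A$.

It follows that $|A|\ge\sqrt\delta\,\Lambda$. By Cauchy–Schwarz again, the number of additive quadruples in $A$ is at least $(3\delta\Lambda^2)^2/|A|\ge\delta^6|A|^3$.

Apply the Balog–Szemerédi–Gowers theorem and then Theorem 1(b). We obtain a subgroup $K$ with $|K|\le|A|\le\Lambda/\delta$, and a coset $x+K$ that contains at least $\delta^{O(m^3)}\Lambda$ points of $A$. Since $a_i\ge b\ge\delta$ on $A$,

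$$\sum_{g\in x+K}a_i(g)\ge\delta^{O(m^3)}\Lambda.$$

Finally, $a_i*1_K$ is positive definite, so it is maximal at $0$. The sum over $K$ is therefore at least as large. ∎

### B. Proof of Lemma 8

The lemma is a Rényi counterpart, for uniform distributions on subgroups, of the fibring inequality in [11]. Put

$$K_j=\{x_j:\ x\in K,\ x_1=\dots=x_{j-1}=0\}.$$

These are subgroups, and $|K|=\prod_j|K_j|$. It suffices to prove, for arbitrary positive families $R^{(j)}$, that

$$\big\|(R^{(1)}\otimes\dots\otimes R^{(N)})/K\big\|_\alpha\le\prod_j\big\|R^{(j)}/K_j\big\|_\alpha. \tag{16}$$

Case $J$ follows by taking every $R^{(j)}$ equal to $\rho$. Case $A$ follows by taking $R^{(j)}=\sigma_j^{-1/(2\alpha')}\rho\,\sigma_j^{-1/(2\alpha')}$ and optimizing each $\sigma_j$.

We first recall an inequality from King's argument in [18]. For positive operators $A_k$ and $C_k$,

$$\Big\|\sum_kA_k\otimes C_k\Big\|_\alpha\le\Big\|\sum_kA_k\Big\|_\alpha\max_k\|C_k\|_\alpha. \tag{17}$$

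To see this, let $F$ be the block row with entries $A_k^{1/2}$, and let $\mathbf C=\bigoplus_k\mathbb 1\otimes C_k$. The operator on the left of (17) is $(F\otimes\mathbb 1)\mathbf C(F\otimes\mathbb 1)^\dagger$. By the Lieb–Thirring inequality, the trace of its $\alpha$-th power is at most

$$\operatorname{tr}\big[((F^\dagger F)^\alpha\otimes\mathbb 1)\,\mathbf C^\alpha\big]=\sum_k\operatorname{tr}\big[((F^\dagger F)^\alpha)_{kk}\big]\operatorname{tr}C_k^\alpha\le\operatorname{tr}\big[(FF^\dagger)^\alpha\big]\max_k\operatorname{tr}C_k^\alpha.$$

Since $FF^\dagger=\sum_kA_k$, this proves (17).

We prove (16) by induction on $N$. Write $R=R^{(1)}$, let $R'$ be the product of the other families, and let $K'=\{x':(0,x')\in K\}$. For each $k\in K_1$, choose $\phi(k)$ with $(k,\phi(k))\in K$.

The cosets of $K$ correspond to pairs $(g,y)$, where $g$ runs over coset representatives of $K_1$ and $y\in G^{N-1}/K'$. The operator attached to $(g,y)$ is

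$$\sum_{k\in K_1}R_{g+k}\otimes(R'/K')_{y+\phi(k)}.$$

For fixed $g$, the direct sum over $y$ is $\sum_kR_{g+k}\otimes C_k$, where each $C_k$ is a permutation of the blocks of $R'/K'$. By (17), its norm is at most $\|(R/K_1)_g\|_\alpha\,\|R'/K'\|_\alpha$. Summing the $\alpha$-th powers over $g$ gives

$$\|(R\otimes R')/K\|_\alpha\le\|R/K_1\|_\alpha\,\|R'/K'\|_\alpha.$$

The subgroups associated with $K'$ are $K_2,\dots,K_N$, so the induction hypothesis completes the proof. ∎
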